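# A Nearly Linear-Time Multiresolution Eigensolver Based on Localized Orthonormal Modes in Dimension at Most Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real symmetric positive definite matrix with $\|A\|\le1$, whose $n$ unknowns lie in $\mathbb R^d$, $d\le3$, and interact over distance at most one. For every $0<\varepsilon\le1/2$ we construct an orthogonal $Q$ and a diagonal $D$ with $(1-\varepsilon)QDQ^T\preceq A\preceq(1+\varepsilon)QDQ^T$, in which a column with value $\lambda$ is localized at the length $1/(\varepsilon\sqrt\lambda)$. Suppose in addition that the unknowns have bounded density, that local coarse spaces with a Poincaré inequality are available at every scale, and that shifted systems can be solved in nearly linear time. Uniformly elliptic grid Laplacians with arbitrarily rough coefficients are examples. Then all $n$ approximate eigenpairs can be computed, in sparse form, in $n\cdot\mathrm{poly}(1/\varepsilon)$ arithmetic operations up to logarithmic factors. The construction also gives exponentially localized Wannier bases for gapped, finite-range, real lattice Hamiltonians in dimension $d\le3$, without periodicity. It further shows that four almost commuting real symmetric contractions are close to commuting ones. The localized decomposition does not exist in general for $d=4$. Our constants are universal but not explicit.

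## 1. Introduction

Electronic structure calculations, vibration analysis and spectral methods on graphs all need a large part of the spectrum of a sparse symmetric matrix. Hou, Huang, Lam and Zhang [12] combine a multiresolution matrix decomposition with the Lanczos method. Their cost estimate for $m$ leftmost eigenpairs is $m\cdot nnz(A)$, up to logarithms and the cost of orthogonalization. A method that returns dense vectors cannot do much better, and for the whole spectrum this cost is quadratic.

The appendix of [12] suggests another route. It compares their localized basis with the compressed modes of [22], observes that both nearly span the low eigenspace, and asks what mechanism produces this locality. We study the strongest form of the question. *Can a complete approximate eigenbasis be orthonormal, localized and accurate to a prescribed relative error, all at once?* If so, the whole decomposition has nearly linear size, even when every true eigenvector is delocalized.

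We show that the answer is yes for real matrices in dimension at most three. Our contributions are the following.

- **Existence (Theorem 5.1).** Every real symmetric positive definite (SPD) matrix of norm at most one and range one in $\mathbb R^d$, $d\le3$, has such a basis. No regularity or periodicity is assumed. At every relative spectral gap of size at least $\varepsilon$, the leading columns span the true eigenspace exactly.
- **Computation (Theorem 5.2).** Under the density, coarse space and solver conditions of Assumption 2.3, with nearly linear solves, all $n$ approximate eigenpairs are obtained in $\widetilde O(n\varepsilon^{-2d-1})$ arithmetic operations.
- **Wannier bases and sharpness (Theorem 4.3, Section 6).** Every exponentially local real projector in dimension $d\le3$ has an exponentially localized orthonormal basis. Lin's theorem on almost commuting matrices holds for up to four real symmetric matrices. Theorem 5.1 fails for real matrices when $d=4$ and for complex Hermitian matrices when $d=2$.

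Three limitations should be kept in mind. The columns are exact eigenvectors of a matrix spectrally close to $A$, and need not be close to individual eigenvectors of $A$. The cost is polynomial in $1/\varepsilon$. Some universal constants come from a compactness argument, so we make no claim of practical efficiency and report no experiments.

### 1.1 Overview of the algorithm

We cut the spectrum into segments of relative width about $\varepsilon$. The sharp spectral projectors of these segments are not local. A smooth step function $F$ of $A$ is local, but it is not an involution. The central step replaces $F$ by a *local approximate sign*, that is, a local matrix $S$ with $S^2\approx I$ and $SF\approx|F|$. This opens a gap at each threshold and produces local projectors for the segments. The same step, applied to functions of position, splits each projector into pieces supported in boxes. One orthonormalization per segment then gives the basis.

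To find $S$, we look for a local logarithm of the unitary $-e^{i\pi F}$. We reduce this problem in dimension $d$ to three problems of the same kind on slabs, which have dimension $d-1$. One of the three acquires an additional Clifford symmetry. In dimension zero there is no obstruction with at most two such symmetries. With three there is an integer obstruction, and it vanishes for our inputs.

All of this is needed only at a fixed tolerance, independent of $\varepsilon$ and $n$. It can therefore be carried out in a coarse space matched to each segment.

### 1.2 Previous Works

Krylov methods [6, 12] produce dense vectors. Gamblets [20, 21] are localized and separate the spectrum into bands of bounded condition number, but they do not form an orthonormal basis with resolution $1+\varepsilon$. Fast graph Fourier transforms built from Givens rotations [15, 24] do not come with a guarantee of this kind. For constant coefficients, Wilson bases [8] are the model for our construction. Decay of spectral projectors, which underlies linear scaling methods, is surveyed in [2].

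Exponentially localized Wannier bases are known in one dimension without periodicity [19], and for periodic time-reversal invariant systems with $d\le3$ [4, 23]. For nonperiodic systems in higher dimension, the closest results we know are [11] and [18]. In the first, the localization length grows with the system size. The second assumes additional gaps in the spectrum of a projected position operator.

Lin [16] proved that two almost commuting Hermitian contractions are close to commuting ones. Short, quantitative and real versions are given in [10], [13] and [17]. The statement fails for three Hermitian matrices [7], and K-theoretic obstructions for real matrices are developed in [3]. To our knowledge, Theorem 4.3 for $d=2,3$ and the cases of three and four real symmetric matrices are new.

Our proof borrows several ideas. Removing a point from a joint spectrum by polar decomposition comes from Friis and Rørdam [10]. The link between logarithms and projections comes from the theory of real rank zero [5]. Induction over slabs is the controlled Mayer–Vietoris method [26]. The symmetry classes are those of Atiyah, Bott and Shapiro [1], and Kitaev's periodic table [14] predicts that there is no stable obstruction for $d\le3$. Stable statements allow auxiliary states to be added. The new reduction here works in the given space, as an eigenbasis requires.

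### 1.3 Outline

Section 2 collects the notation and the assumptions. Section 3 constructs local logarithms and signs. Section 4 constructs localized bases for projectors. The eigensolver is given in Section 5, and Section 6 treats almost commuting matrices and sharpness. Section 7 concludes.

## 2. Preliminaries

Norms are operator norms or Euclidean norms. The letters $C,c$ denote positive universal constants. We write $t_\pm=\max(\pm t,0)$ for a real number or a Hermitian matrix where indicated.

### 2.1 Local Matrices

An *index set in $\mathbb R^d$* is a set whose elements $a$ have positions $x(a)\in\mathbb R^d$, with finitely many indices in each bounded region. Many indices may share a position. For $d=0$ it is just a finite set. Infinite index sets are allowed in Sections 3 and 4, where a matrix means a bounded operator. Distances are measured in the maximum norm, and functions of position are identified with diagonal matrices.

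A matrix $M$ has **range** $R$ if $M_{ab}=0$ whenever $|x(a)-x(b)|>R$. The columns of a rectangular matrix carry their own positions, called *centers*, and the same definition applies. Ranges add under multiplication.

Let $\theta(z)=\int e^{i\xi\cdot z}\,d\mu(\xi)$ be supported in $[-1,1]^d$, where $\mu$ is an even probability measure with finite first moment. A normalized product of cubic B-splines will do. The *taper* $M_{[\rho]}$ has entries $\theta((x(a)-x(b))/\rho)M_{ab}$. It has range $\rho$.

**Lemma 2.1.**

(a) If $M$ has range $R$ and $f$ is a Lipschitz function of one coordinate, then $\|fM-Mf\|\le4R\,\mathrm{Lip}(f)\|M\|$.

(b) On a finite index set, $\|M_{[\rho]}\|\le\|M\|$ and $\|M-M_{[\rho]}\|\le C\rho^{-1}\max_l\|[x_l,M]\|$.

*Proof.* (a) Cut the coordinate into intervals of length $R$. Replacing $f$ by its value at the left end of each interval changes the commutator by at most $2R\,\mathrm{Lip}(f)\|M\|$. Now $M$ is block tridiagonal, and each of its two off-diagonals contributes at most $R\,\mathrm{Lip}(f)\|M\|$.

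(b) Use $M_{[\rho]}=\int e^{i\xi\cdot x/\rho}Me^{-i\xi\cdot x/\rho}\,d\mu(\xi)$. ∎

In particular, if a contraction $M$ is within $\delta\le1$ of some matrix of range $R$, then it is within $C\delta$ of $M_{[R/\delta]}$.

Fix a nondecreasing function $\psi$ that equals $-1$ on $(-\infty,-1/3]$ and $1$ on $[1/3,\infty)$, with $\|\psi^{(p)}\|_\infty\le C^{p}(p!)^2$. A normalized primitive of the bump $\exp(-1/(1-9t^2))$ has these properties.

**Lemma 2.2.** Let $0<h\le1/8$, $0<\tau\le2$ and $p\ge1$. On $(0,1]$, the function $\psi(h^{-1}\log(\lambda/\tau))$ is within $2^{-p}$ of a polynomial in $\lambda$ of degree $Cp^2/(h\sqrt\tau)$. It is also within $2^{-p}$ of a polynomial in $\tau/(\lambda+\tau)$ of degree $Cp^2/h$.

*Proof.* Substitute $\sin^2(t/2)$ for the variable of the polynomial. We obtain a smooth even periodic function $\psi\circ\omega$, where $\omega(t)$ is $h^{-1}\log(\sin^2(t/2)/\tau)$ or $h^{-1}\log\cot^2(t/2)$.

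Around each $t$ with $|\omega(t)|\le1/3$, the function $\omega$ is analytic and varies by at most one on a complex disc of radius $\rho$. Here $\rho=ch\sqrt\tau$ in the first case and $\rho=ch$ in the second. Expand $\psi$ about $\omega(t)$ to order $p$ and apply Cauchy's estimate to the powers of $\omega-\omega(t)$. This gives
$$|(\psi\circ\omega)^{(p)}|\le p!\,\rho^{-p}\sum_{l\le p}\|\psi^{(l)}\|_\infty/l!\le(Cp^2/\rho)^p .$$
By Jackson's theorem, trigonometric polynomials of degree $N$ approximate a periodic $f$ within $CN^{-p}\|f^{(p)}\|_\infty$. Take $N=C'p^2/\rho$. ∎

### 2.2 Coarse Spaces

The following assumption is used only for the running time. Its second part is the operator compression condition of [12].

**Assumption 2.3.** The real symmetric matrix $A$ has order $n$ and range one, and $\kappa^{-1}I\preceq A\preceq I$. There are constants $\nu,\beta\ge1$ such that the following hold.

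1. Every unit cube contains at most $\nu$ indices.
2. For each $1\le r\le\sqrt\kappa$ one can form, in $\widetilde O(n)$ operations, a real matrix $\Phi_r$ of range $r$ with orthonormal columns. It has at most $\nu$ centers in each cube of side $r$, and
$$\|v-\Phi_r\Phi_r^Tv\|^2\le\beta r^2\,v^TAv\qquad\text{for all }v.$$
3. For $\tau>0$, the matrix $\tau(A+\tau I)^{-1}$ can be applied to a unit vector with error $2^{-p}$ in $\mathcal T\cdot\mathrm{poly}(p)$ operations, where $\mathcal T\ge n$.

The notation $\widetilde O$ hides the dependence on $\nu,\beta$ and powers of $\log(n\kappa/(\varepsilon\eta))$, where $\eta$ is the output tolerance.

For example, take the Laplacian of a box in $\mathbb Z^d$ with arbitrary edge weights between two positive constants. Add a bounded nonnegative diagonal that makes it definite, and normalize. Normalized indicators of boxes of side at most $\lfloor r\rfloor$ give $\Phi_r$. The randomized solver of [25] gives $\mathcal T=\widetilde O(n)$.

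### 2.3 Formulas And Their Stability

Consider noncommutative polynomials in $z_1,z_1^*,\dots,z_r,z_r^*$. Give each the supremum of its norm over all tuples of operators of norm at most $5$. A **formula** is an element of the completion. Formulas form a C\*-algebra, so continuous functions of Hermitian formulas are again formulas.

A polynomial is *symmetric* if it has real coefficients and is unchanged when all words are reversed. A symmetric formula is a limit of symmetric polynomials.

Let $Y$ be a compact subset of the closed unit polydisc. Evaluation at the points of $Y$ is a \*-homomorphism into $C(Y)$ with dense range, so it is onto. Thus every $f\in C(Y)$ is represented by a formula. If $Y$ is invariant under conjugation and $f(\bar z)=\overline{f(z)}$, we may average over reversal and over conjugation of coefficients. This gives a symmetric formula for $f$.

**Lemma 2.4 (Stability).** Let $E_1,\dots,E_s,E$ be formulas. Suppose that, in every unital C\*-algebra, the relations $E_1=\dots=E_s=0$ imply $E=0$. Then for each $\alpha>0$ there is $\delta>0$ such that $\max_l\|E_l\|\le\delta$ implies $\|E\|\le\alpha$. This holds for all tuples of matrices of norm at most $5$, of any size.

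*Proof.* Otherwise take a sequence of counterexamples with $\delta\to0$. In the C\*-algebra of bounded sequences modulo null sequences, it satisfies all the relations but has $E\ne0$. ∎

Norm bounds are relations of this kind. For example, $\|z\|\le1$ says that $(z^*z-1)_+=0$.

## 3. Local Logarithms And Gap Opening

### 3.1 Symmetry Classes

**Definition 3.1.** A *$j$-system* is an index set together with real orthogonal matrices $J_1,\dots,J_j$ of range zero that anticommute and satisfy $J_l^2=-I$.

- A real symmetric matrix is *even* if it commutes with every $J_l$, and *odd* if it anticommutes with every $J_l$. For $j=0$ it is both.
- A complex matrix $t=t_0+it_1$ is *admissible* if $t_0$ is even and $t_1$ is odd. Equivalently, $t^T=t$ and $J_ltJ_l^{-1}=\bar t$.
- A *$\delta$-unitary* is an admissible $t$ with $\|t^*t-I\|\le\delta$.

For admissible $t$ we have $tt^*=\overline{t^*t}$, so the last bound also holds for $tt^*$. Symmetric formulas map admissible tuples to admissible matrices.

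Let $\sigma_x,\sigma_z$ be the real Pauli matrices. The *double* of a $j$-system has two copies of each index. It is a $(j+1)$-system with generators $J_l\otimes\sigma_z$ and $I\otimes\sigma_z\sigma_x$. The map
$$t\longmapsto\widehat t=t_0\otimes\sigma_x+t_1\otimes\sigma_z$$
is a bijection from the admissible matrices onto the odd matrices of the double. Indeed, anticommutation with the last generator forces this form. The other generators then force $t_0$ to be even and $t_1$ to be odd. After a fixed unitary change of basis in $\mathbb C^2$,
$$\widehat t=\begin{pmatrix}0&t^*\\t&0\end{pmatrix}.\tag{3.1}$$

### 3.2 Exact Identities

The three lemmas of this subsection hold in any unital C\*-algebra. The first turns a logarithm into a sign.

**Lemma 3.2.** Let $H,K$ be Hermitian contractions with $e^{i\pi K}=-e^{i\pi H}$. Then $S=H-K$ satisfies $S^2=1$ and $SH=|H|$.

*Proof.* A continuous function of $t\in[-1,1]$ with equal end values is a continuous function of $e^{i\pi t}$. Hence $|K|$, $K(1-|K|)$, $|H|$ and $H(1-|H|)$ are continuous functions of one unitary. For scalars the hypothesis says $K=H\pm1$. Comparing the functions gives
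$$|K|=1-|H|,\qquad K|H|=-H|K| .$$
Put $M=KH+|K||H|$. Then $M|H|=K|H|H+|K|H^2=0$. Also $M|H|^{1/m}\to M$ as $m\to\infty$, so $M=0$. Thus $KH=HK=-|H||K|$. It follows that $S^2=(|H|+|K|)^2=1$ and $SH=H^2+|H||K|=|H|$. ∎

Next we split one logarithm into two. For scalars $u,\chi$ write $T=1-\chi+\chi u$, and define the compact set
$$Y=\{(u,\chi,V):\ |u|=|V|=1,\ 0\le\chi\le1,\ T=V|T|\}.$$
The value of $V$ is determined except where $T=0$, that is, at $u=-1$, $\chi=1/2$. Let $L_\pm=Y\cap\{u=-1,\ V=\pm1\}$. These two closed sets are disjoint.

Define $s:Y\to[-1,1]$ as follows. If $u\ne-1$, put $s=\arg(u)/\pi$. If $u=-1$ and $V\ne\pm1$, put $s=\mathrm{sign}(\mathrm{Im}\,V)$. On $L_\pm$ put $s=1$. Then $e^{i\pi s}=u$.

The function $s$ is continuous off $L_+\cup L_-$. To see this, consider a point with $u=-1$ and $V\ne\pm1$. It has $\chi=1/2$. Near it, $\chi\,\mathrm{Im}\,u=|T|\,\mathrm{Im}\,V$, so $\mathrm{Im}\,u$ vanishes or has the sign of $\mathrm{Im}\,V$.

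Now set
$$\rho_\pm=(-\mathrm{Re}\,u)_+\,(\pm\mathrm{Re}\,V)_+,\qquad w_\pm=e^{i\pi\rho_\pm s},\qquad s_0=(1-\rho_+-\rho_-)s .$$
We have $\rho_+\rho_-=0$, and $\rho_\pm=1$ exactly on $L_\pm$. Therefore $w_\pm$ and $s_0$ are continuous on all of $Y$, and $w_\pm=-1$ exactly on $L_\pm$. Since $V=u$ when $\chi=1$, and $V=1$ when $\chi=0$,
$$w_+=1\ \text{ on }\{\chi=1\},\qquad w_-=1\ \text{ on }\{\chi=0\}.\tag{3.2}$$
The functions $w_\pm$ and $is_0$ commute with complex conjugation. We fix symmetric formulas for them.

**Lemma 3.3.** Let $u$ be unitary, let $0\le\chi\le1$ commute with $u$, and put $T=1-\chi+\chi u$. Let $V$ be a unitary with $V^*T=|T|$.

(a) The elements $u,\chi,V$ commute, and their joint spectrum lies in $Y$.

(b) Let $K_\pm$ be Hermitian contractions with $e^{i\pi K_\pm}=w_\pm(u,\chi,V)$. Then $K=s_0(u,\chi,V)+K_++K_-$ is a Hermitian contraction with $e^{i\pi K}=u$.

*Proof.* (a) Since $T$ is normal, $V|T|^2V^*=TT^*=|T|^2$. So $V$ commutes with $|T|$, $T$ and $T^*$.

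Let $b$ be a continuous function on $\mathbb C$ that equals one near $0$ and is supported in $|z|<1/2$. A point of this disc lies on a unique chord from $1$ to the unit circle. Hence $u\,b(T)$ and $\chi\,b(T)$ are continuous functions of $T$, and they commute with $V$.

On the other hand, $(1-b(T))V=(1-b(T))T/|T|$ is a continuous function of $T$, so it commutes with $u$ and $\chi$. Adding the two parts gives $[u,V]=[\chi,V]=0$. The relation $T=V|T|$ places the joint spectrum in $Y$.

(b) Let $f\in C(Y)$ vanish on $L_+$. Then $f$ is a uniform limit of functions $b(w_+)f$, with $b$ vanishing near $-1$. For such $b$ we have $K_+b(w_+)=\pi^{-1}\arg(w_+)b(w_+)$. It follows that
$$K_+f=fK_+=\rho_+sf .$$
The same holds for $K_-$ and functions vanishing on $L_-$. Moreover $|K_\pm|=\rho_\pm|s|$, because $|\arg|$ is continuous on the circle.

Taking $f=|K_-|$ gives $K_+|K_-|=0$, and hence $K_+K_-=0$. Taking $f=s_0$ shows that $s_0$ commutes with $K_\pm$. Therefore
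$$e^{i\pi K}=e^{i\pi s_0}w_+w_-=u,\qquad K^2=s_0^2+2(\rho_++\rho_-)ss_0+(\rho_+^2+\rho_-^2)s^2=s^2\le1 .\qquad∎$$

**Lemma 3.4.** Let $\chi$ be Hermitian, let $\chi,z_1,\dots,z_r$ be commuting normal elements, and let $m$ be a continuous real function. Suppose a Hermitian $Z$ commutes with $\chi$ and with every $m(\chi)z_l$. Then $Z$ commutes with every continuous function of $(\chi,z_1,\dots,z_r)$ that vanishes where $m(\chi)=0$.

*Proof.* On the part of the joint spectrum where $m\ne0$, the functions $m$, $m\chi$ and $mz_l$ separate points and have no common zero. The commutant of $Z$ is a C\*-algebra, so the Stone–Weierstrass theorem applies. ∎

### 3.3 Dimension Reduction

**Theorem 3.5 (Local logarithm).** Let $d+j\le3$ and $\alpha>0$. There are $\delta>0$ and $\Lambda<\infty$, depending only on $d,j,\alpha$, with the following property. Let $u$ be a $\delta$-unitary of range $R>0$ on a $j$-system in $\mathbb R^d$. If $d+j=3$, assume that $u$ is joined to $I$ by a continuous path of $\delta$-unitaries of range $R$. Then there is an odd matrix $K$ of range $\Lambda R$ with
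$$\|K\|\le1+\alpha,\qquad\|e^{i\pi K}-u\|\le\alpha .$$

*Proof.* We use induction on $d$, and take all tolerances smaller than $1/4$.

**Dimension zero.** Replace $u$ by $u(u^*u)^{-1/2}$, and do the same along the path if there is one. This is an admissible unitary within $\delta$ of $u$. Write it as $u_0+iu_1$. The two parts commute, and $u_0^2+u_1^2=I$.

Choose any $0\le\gamma\le\alpha^2/8$. Let $N$ be the real span of the eigenvectors of $u_0$ with eigenvalue at most $-1+\gamma$. It is invariant under $u_1$ and all $J_l$. On $N^\perp$ put $K=\arg(u)/\pi$. This is $u_1$ times a real function of $u_0$, so it is odd. On $N$ we have $\|u+I\|\le\alpha/2$, so any odd involution will do, provided $\delta\le\alpha/2$. We construct one.

- For $j=0$, take the identity.
- For $j=1$, split $N$ into orthogonal planes with bases $e,J_1e$. Use the signs $+,-$.
- For $j=2$, split $N$ into orthogonal subspaces with orthonormal bases $e,J_1e,J_2e,J_1J_2e$. Use the signs $+,-,-,+$.

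For $j=3$, the matrix $\Omega=J_1J_2J_3$ is a symmetric involution. It commutes with $u_0$ and all $J_l$, and it anticommutes with $u_1$. On an eigenspace of $u_0$ with eigenvalue in $(-1,1)$, the matrix $u_1$ is invertible, so $\Omega$ has trace zero there. Hence
$$\mathrm{tr}(\Omega|_N)=\tfrac12\mathrm{tr}\big(\Omega(I-u_0)\big).$$
The left side is an integer. The right side is continuous along the path and vanishes at $u=I$. So the eigenspaces $N_\pm$ of $\Omega|_N$ have equal dimension.

Match bases of $N_+$ and $N_-$ of the type used for $j=2$, and insert the signs $+,-,-,+$. This gives an isometry $M:N_+\to N_-$ that anticommutes with $J_1$ and $J_2$. Since $J_3=\mp J_1J_2$ on $N_\pm$, it also anticommutes with $J_3$. Then $M+M^T$ is the required involution.

**Slabs.** Let $d\ge1$. Let $\chi_0$ be the continuous $4$-periodic function that equals $0$ on $[0,1]$, equals $1$ on $[2,3]$, and is linear in between. Put $\chi=\chi_0(\delta x_d/R)$. By Lemma 2.1, $\|[u,\chi]\|\le8\delta$.

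We use three partitions into slabs, each with a weight.

| Partition | Cuts at the midpoints of | Weight |
|---|---|---|
| $\mathcal P_+$ | the plateaus $\{\chi=1\}$ | $m_+=1-\chi$ |
| $\mathcal P_-$ | the plateaus $\{\chi=0\}$ | $m_-=\chi$ |
| $\mathcal P_0$ | all plateaus | $m_0=\chi(1-\chi)$ |

Each weight vanishes within distance $2R$ of its cuts. Thus, for $\bullet\in\{+,-,0\}$,
$$m_\bullet M\text{ is block diagonal for }\mathcal P_\bullet\text{ whenever }M\text{ has range }R.\tag{3.3}$$
Let $\mathcal E_\bullet M$ be the block diagonal part of $M$. It is the average of $ZMZ$ over the diagonal sign matrices $Z$ that are constant on each slab. Hence $\mathcal E_\bullet$ is a contraction, it preserves admissibility, and
$$\|M-\mathcal E_\bullet M\|\le\sup_Z\|[M,Z]\|.\tag{3.4}$$
When we forget the coordinate $x_d$, each slab becomes a system in $\mathbb R^{d-1}$.

The construction has two auxiliary tolerances $\alpha_1,\alpha_2$. Let $\delta_1\le\alpha_1$ be the input tolerance that the induction hypothesis gives for $(d-1,j+1,\alpha_1)$. Let $\delta_2\le\alpha_2$ be the one for $(d-1,j,\alpha_2)$.

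**Step 1: a polar factor.** Put
$$T=I-\chi+\tfrac12(\chi u+u\chi),\qquad v=-e^{i\pi\widehat T}.$$
Then $T$ is admissible, has range $R$ and has norm at most $3$. The matrix $v$ is an admissible unitary on the double.

Suppose for a moment that $u$ is exactly unitary and commutes with $\chi$. Then $\|T\|\le1$, and the four blocks of $v-I$ are continuous functions of $(u,\chi)$. They vanish where $m_0=0$, since $\widehat T^{\,2}=I$ there. By (3.3) and Lemma 3.4, they commute with each sign matrix $Z$ for $\mathcal P_0$.

We apply Lemma 2.4 to this implication, with $Z$ as one of the variables, and then use (3.4). For small enough $\delta$ we obtain
$$\|T\|\le1+\delta_1,\qquad\|v-\mathcal E_0v\|\le\delta_1/6 .$$
Let $q$ be a Taylor polynomial of $-e^{i\pi t}$ with error at most $\delta_1/6$ on $[-3,3]$. Then $\mathcal E_0q(\widehat T)$ is within $\delta_1/3$ of $v$. Its blocks are therefore $\delta_1$-unitaries of range $R\deg q$.

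If $d+j=3$, apply the same construction along the given path. At its endpoint $u=I$ we have $v=I$, and a straight segment completes a path of $\delta_1$-unitaries to $I$. So the induction hypothesis applies to every block.

We obtain an odd matrix $\widehat K_0$ on the double, block diagonal for $\mathcal P_0$, with
$$\|\widehat K_0\|\le1+\alpha_1,\qquad\|e^{i\pi\widehat K_0}+e^{i\pi\widehat T}\|\le2\alpha_1 .$$
Let $K_0$ be the corresponding admissible matrix, and set $V=T-K_0$. By Lemmas 3.2 and 2.4, read through (3.1),
$$\|V^*V-I\|+\|VV^*-I\|+\|V^*T-|T|\,\|\longrightarrow0\quad\text{as }\alpha_1\to0,\tag{3.5}$$
uniformly over all inputs.

**Step 2: two logarithms on slabs.** Evaluate the formulas $w_\pm$ at $(u,\chi,V)$. The results are admissible. The matrices $m_\pm u$ and $m_\pm V$ are block diagonal for $\mathcal P_\pm$. This follows from (3.3) and the fact that $\mathcal P_0$ refines $\mathcal P_\pm$.

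Under the exact hypotheses of Lemma 3.3, the element $w_\pm$ is unitary. By (3.2) and Lemma 3.4, it then commutes with the sign matrices for $\mathcal P_\pm$. By (3.5) and Lemma 2.4, both statements hold up to any prescribed error once $\alpha_1$ and $\delta$ are small.

We can therefore fix symmetric polynomials $q_\pm$ such that $\mathcal E_\pm q_\pm(u,\chi,V)$ is a $\delta_2$-unitary within $\delta_2$ of $w_\pm$. Since $(d-1)+j\le2$, the induction hypothesis applies to its blocks with no path condition. It gives odd matrices $K_\pm$ with
$$\|K_\pm\|\le1+\alpha_2,\qquad\|e^{i\pi K_\pm}-w_\pm\|\le2\alpha_2 .$$

**Step 3: assembly.** Let $q_0$ be a symmetric polynomial within $\alpha_2$ of the formula for $is_0$. Put
$$K=\mathrm{Im}\,q_0(u,\chi,V)+K_++K_- .$$
This matrix is odd. By Lemmas 3.3(b) and 2.4, it satisfies the two required bounds when $\alpha_2$, $\delta$ and the errors in (3.5) are small enough in terms of $\alpha$.

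The parameters are chosen in the order $\alpha_2,\delta_2,\alpha_1,\delta_1,\delta$. There is no circularity, because the tolerance in the induction hypothesis does not depend on the range. All polynomials depend only on $d,j,\alpha$, and every slab has width at most $4R/\delta$. So $K$ has range $\Lambda R$ with $\Lambda=\Lambda(d,j,\alpha)$. ∎

**Corollary 3.6 (Local sign).** Let $d\le3$ and $\alpha>0$. There are $\delta>0$ and $\Lambda<\infty$ such that the following holds. For every real symmetric $F$ of range $R$ in $\mathbb R^d$ with $\|F\|\le1+\delta$, there is a real symmetric $S$ of range $\Lambda R$ with
$$\|S^2-I\|\le\alpha,\qquad\|SF-|F|\,\|\le\alpha .$$

*Proof.* Take $j=0$, and let $q$ be a sufficiently accurate Taylor polynomial of $-e^{i\pi t}$. The matrices $q((1-t)F+tI)$, $0\le t\le1$, form a path of nearly unitary admissible matrices of range $R\deg q$. It ends at a scalar close to one, which we join to $I$ by a segment. Theorem 3.5 gives a logarithm $K$ of $q(F)$ to any prescribed tolerance. Put $S=F-K$ and apply Lemmas 3.2 and 2.4. ∎

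## 4. Localized Bases For Local Projectors

We first construct a compactly supported approximate basis.

**Theorem 4.1.** Let $d\le3$ and $\alpha>0$. There are $\delta>0$ and $\Lambda<\infty$ such that the following holds. For every real symmetric $P$ of range $R$ in $\mathbb R^d$ with $\|P^2-P\|\le\delta$, there is a real matrix $G$ of range $\Lambda R$ with
$$\|G^TG-I\|\le\alpha,\qquad\|GG^T-P\|\le\alpha .$$

*Proof.* For $d=0$, take the eigenvectors of $P$ with eigenvalue above $1/2$.

For $d\ge1$, put $g=2\chi_0(\delta x_d/R)-1$ and $F=PgP+I-P$. Then $F$ has range $2R$, $\|F\|\le1+C\delta$ and $\|[P,g]\|\le C\delta$. Let $S$ be a local sign of $F$, with a tolerance to be chosen. Define
$$P^-=(I-S)/2,\qquad P^+=P-P^- .$$

Suppose first that all relations are exact. Then the positive and negative parts of $F$ are $F_+=Pg_++I-P$ and $F_-=Pg_-$. From $SF=|F|$ we get $P^-F=-F_-$ and $(I-P^-)F=F_+$. Hence $P^-F_+=0$ and $(I-P^-)F_-=0$. It follows that $P^-\preceq P$, that $P^\pm$ are mutually orthogonal projectors, and that $P^\pm g_\mp=0$.

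By Lemma 2.4, the matrices
$$\widetilde P^\pm=(I-g_\mp)P^\pm(I-g_\mp)$$
are therefore nearly idempotent, their product is nearly zero, and their sum is nearly $P$. These errors are as small as we wish once the tolerance of $S$ and $\delta$ are small.

We fix the tolerance of $S$ first, which fixes its range. We then take $\delta$ so small that the plateau length $R/\delta$ exceeds the ranges of $S$ and $P$. The factor $I-g_\mp$ vanishes on the plateaus $\{g=\mp1\}$. So $\widetilde P^\pm$ is exactly block diagonal over slabs of width $4R/\delta$.

Apply the induction hypothesis to every block, and collect the columns in $G^\pm$. Center each column at a point of its support, and put $G=[G^+,G^-]$. The cross term $(G^+)^TG^-$ is small, because $G^\pm$ are nearly isometries and $G^+(G^+)^TG^-(G^-)^T$ is close to $\widetilde P^+\widetilde P^-$. Choosing the tolerance of the induction hypothesis small in terms of $\alpha$, and the other tolerances after it, gives both bounds. ∎

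**Lemma 4.2.** Let $P$ be a real orthogonal projector, and suppose $\|G^TG-I\|\le1/100$ and $\|GG^T-P\|\le1/50$. Then $\|G^TPG-I\|\le1/20$, and the columns of
$$W=PG(G^TPG)^{-1/2}$$
form an orthonormal basis of the image of $P$.

*Proof.* The bound follows from $G^TPG=(G^TG)^2+G^T(P-GG^T)G$. Clearly $W^TW=I$ and $PW=W$. If $Pv=v$ and $W^Tv=0$, then $G^Tv=0$. So $v=(P-GG^T)v$, which forces $v=0$. ∎

**Theorem 4.3 (Wannier bases without periodicity).** Let $P$ be a real orthogonal projector on a finite or infinite index set in $\mathbb R^d$, $d\le3$. Suppose that for every integer $p\ge1$ it is within $2^{-p}$ of a matrix of range $p\ell$. Then its image has a real orthonormal basis $\{w_a\}$, with centers $y_a$, such that
$$\|\mathbf 1_{\{|x-y_a|>r\}}\,w_a\|\le Ce^{-cr/\ell}\qquad\text{for all }a\text{ and }r>0 .$$

*Proof.* Let $P^{(p)}$ be the approximants, which we may take real symmetric. For a universal $p_0\ge7$, Theorem 4.1 applies to $P^{(p_0)}$ with $\alpha=1/100$. It gives a matrix $G$ of range $C\ell$, and Lemma 4.2 gives $W$.

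Define $\|M\|_\mu=\inf\sum_le^{\mu R_l}\|M_l\|$, where the infimum is over decompositions $M=\sum_lM_l$ with $M_l$ of range $R_l$. This norm is submultiplicative. Write
$$I-G^TPG=(I-G^TP^{(p_0)}G)-\sum_{p\ge p_0}G^T(P^{(p+1)}-P^{(p)})G .$$
The first term has norm at most $1/10$ and range $C\ell$. The term with index $p$ has norm at most $2^{1-p}$ and range $(p+C)\ell$. So for $\mu=c/\ell$ we have $\|I-G^TPG\|_\mu\le1/2$, and likewise $\|PG\|_\mu\le C$. The binomial series gives $\|W\|_\mu\le C$. Only terms with $R_l>r$ contribute to the tail of a column. ∎

For example, let $A$ be real symmetric of range one, with $\|A\|\le1$ and a spectral gap of width $\gamma\le1$. The projector below the gap is within $2^{-p}$ of a polynomial in $A$ of degree $Cp/\gamma$, by the standard approximation of the sign function [9]. It therefore has an orthonormal basis with localization length $C/\gamma$.

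**Remark 4.4 (Cost).** Fix $\alpha$. Suppose there are $n$ indices, at most $b$ of them in any cube of side $R$. The constructions in Corollary 3.6 and Theorem 4.1 have a bounded number of stages. Each stage forms sums and products of matrices with $O(b)$ entries per row, or solves dense problems of order $O(b)$ whose orders sum to $O(n)$.

In the dense problem of Theorem 3.5 we choose $-1+\gamma$ at distance $\Omega(1/b)$ from the spectrum of $u_0$. Inverse polynomial accuracy in $b$ then suffices, followed by projection onto the odd matrices. The total cost is $O(nb^2\,\mathrm{polylog}(2b))$.

## 5. Overall Algorithm

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$. For $0<\varepsilon\le1/2$ and integers $k\le1$, put
$$h=\varepsilon/4,\qquad\tau_k=e^{hk},\qquad\ell_k=\frac1{\varepsilon\sqrt{\tau_k}} .$$

**Theorem 5.1.** Let $A$ be a real SPD matrix of range one on a finite index set in $\mathbb R^d$, $d\le3$, with $\|A\|\le1$. There is a real orthogonal matrix $Q$, with column blocks $W_k$ in increasing order of $k$, such that the following hold. Here $D$ is diagonal and equals $\tau_k$ on block $k$.

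(i) $(1-\varepsilon)QDQ^T\preceq A\preceq(1+\varepsilon)QDQ^T$ and $\|(AQ-QD)D^{-1}\|\le\varepsilon$.

(ii) For every $p\ge1$, the block $W_k$ is within $2^{-p}$ of a matrix of range $Cp^4\ell_k$.

(iii) If $\lambda_{m+1}\ge(1+\varepsilon)\lambda_m$, the first $m$ columns of $Q$ span the eigenspace of $\lambda_1,\dots,\lambda_m$.

*Proof.* **Local thresholds.** Let $X=h^{-1}\log A$ and $F_k=\psi(X-k)$. By Lemma 2.2, $F_k$ is within $2^{-p}$ of a real symmetric matrix of range $Cp^2\ell_k$. Apply Corollary 3.6 to one such approximant, with $p$ fixed. The absolute value is uniformly continuous on bounded sets of Hermitian matrices. So we obtain a real symmetric $S_k$ of range $C\ell_k$ with
$$\|S_k^2-I\|\le\alpha,\qquad\|S_kF_k-|F_k|\,\|\le\alpha,\tag{5.1}$$
for a small universal $\alpha$. Define
$$B_k=F_k+(I-F_k^2)S_k(I-F_k^2).$$
If (5.1) were exact, we would have $|B_k|=|F_k|+(I-F_k^2)^2$, which lies between $1/2$ and $2$. By Lemma 2.4, we can fix $\alpha$ so that $1/3\preceq|B_k|\preceq3$. Let $\Pi_k$ be the projector onto the negative eigenspace of $B_k$.

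The matrix $B_k$ acts as $-I$ on the spectral subspace $\{X\le k-1/3\}$, and as $I$ on $\{X\ge k+1/3\}$. Therefore
$$\mathbf 1(X\le k-\tfrac13)\preceq\Pi_k\preceq\mathbf 1(X<k+\tfrac13).\tag{5.2}$$
So the $\Pi_k$ are nested, $\Pi_1=I$, and $\Pi_k=0$ for very negative $k$. The differences $P_k=\Pi_k-\Pi_{k-1}$ are mutually orthogonal projectors that sum to $I$. The image of $P_k$ lies in the spectral subspace $\{k-4/3<X<k+1/3\}$.

**Localization.** The binomial series for
$$\mathrm{sign}(B_k)=\tfrac13B_k\big(I-(I-B_k^2/9)\big)^{-1/2}$$
converges geometrically. Truncate it after $Cp$ terms, and approximate $B_k$ to accuracy $2^{-C'p}$. This shows that $P_k$ is within $2^{-p}$ of a matrix of range $Cp^3\ell_k$.

Theorem 4.1, applied to one fixed approximant, gives a matrix $G_k$ of range $C\ell_k$ that satisfies the hypotheses of Lemma 4.2 for $P_k$. Put
$$W_k=P_kG_k(G_k^TP_kG_k)^{-1/2}.$$
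Then $Q=[W_k]$ is orthogonal. Truncating this second binomial series in the same way proves (ii).

**Accuracy.** For $t\in\{1/2,1\}$, block $k$ of $A^tQD^{-t}-Q$ is $(e^{th(X-k)}-I)W_k$. It has norm at most $e^{4th/3}-1$. Distinct blocks whose indices have the same parity have orthogonal images. Hence
$$\|A^tQD^{-t}-Q\|\le\sqrt2\,(e^{4th/3}-1).$$
For $t=1$ this is at most $\varepsilon$. For $t=1/2$ it is at most $h$, which gives $(1-h)^2D\preceq Q^TAQ\preceq(1+h)^2D$. This proves (i).

A gap as in (iii) is a gap of length more than $3$ in the spectrum of $X$. It contains some interval $[k-1/3,k+1/3]$, and then both inequalities in (5.2) are equalities. This proves (iii). ∎

At low frequencies a cube of side $\ell_k$ contains too many indices for Remark 4.4 to be useful. However, $S_k$ and $G_k$ are needed only to a fixed tolerance, so we can compute them in a coarse space.

**Algorithm 1 (Hierarchical Computation Of Localized Modes).** Set $k_0=\lfloor-h^{-1}\log\kappa\rfloor$ and $\Pi_{k_0-1}=0$. For $k=k_0,\dots,1$:

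1. Put $r_k=c/\sqrt{\beta\tau_k}$. Take $\Phi=\Phi_{r_k}$ if $r_k\ge1$, and $\Phi=I$ otherwise.
2. Form a taper of $\Phi^TF_k\Phi$ and compute its local sign $S^c$. Put $S_k=\Phi S^c\Phi^T+I-\Phi\Phi^T$.
3. Define $B_k$, $\Pi_k$ and $P_k$ as above. They are used only through products with vectors.
4. Form a taper of $\Phi^TP_k\Phi$, and compute $G^c$ from it by Theorem 4.1. Put $G_k=\Phi G^c$.
5. Output $\tau_k$ and a sparse approximation of $W_k=P_kG_k(G_k^TP_kG_k)^{-1/2}$.

**Theorem 5.2.** Let $1\le d\le3$ and $0<\eta<1$, and let Assumption 2.3 hold. Algorithm 1 returns $D$ and a matrix $\widetilde Q$ with $\|\widetilde Q-Q\|\le\eta$, where $Q,D$ satisfy the conclusions of Theorem 5.1. Each row of $\widetilde Q$ has $\widetilde O(\varepsilon^{-d-1})$ nonzero entries. The number of arithmetic operations is
$$\widetilde O\big(\varepsilon^{-d-2}\,\mathcal T+\varepsilon^{-2d-1}\,n\big).$$

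*Proof.* **Correctness.** The images of $I-F_k$ and $P_k$ lie in the spectral subspace $\{A\le2\tau_k\}$. On this subspace, the Poincaré inequality gives $\|(I-\Phi\Phi^T)v\|\le\sqrt2\,c\|v\|$. Therefore
$$\|F_k-\Phi(\Phi^TF_k\Phi)\Phi^T-(I-\Phi\Phi^T)\|\le6c,\qquad\|P_k-\Phi(\Phi^TP_k\Phi)\Phi^T\|\le3c .$$
Since $r_k\le\ell_k$, both coarse matrices are within any fixed tolerance of matrices of range $C\ell_k$. By Lemma 2.1, their tapers at a radius $C'\ell_k$ are approximations of this kind.

Thus, for a small universal $c$, the matrix $S_k$ satisfies (5.1) and $G_k$ satisfies the hypotheses of Lemma 4.2. Both have range $C\ell_k$. These are the only properties of $S_k$ and $G_k$ used in the proof of Theorem 5.1.

**Local work.** A cube of side $\ell_k$ contains $O(\varepsilon^{-d})$ coarse indices. If $r_k\ge1$, this follows from $\ell_k/r_k=O(1/\varepsilon)$. Otherwise it follows from $\ell_k=O(1/\varepsilon)$. By Remark 4.4, computing $S^c$ and $G^c$ from the tapers costs $\widetilde O(n\varepsilon^{-2d})$.

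**Products with vectors.** The matrix $\Phi$ has $O(1)$ entries per row. By Lemma 2.2 and the Chebyshev recurrence, a product with $F_k$ costs $\widetilde O(\mathcal T/\varepsilon)$. Both binomial series have logarithmic length. So a product with $P_k$ or $W_k$ costs $\widetilde O(\mathcal T/\varepsilon+n\varepsilon^{-d})$.

**Recovering entries.** Suppose $M$ has at most $n$ columns and is within $\eta'$ of a matrix $M'$ of range $\rho$. Color the columns so that centers of the same color are more than $2\rho$ apart. Apply $M$ to the indicator vector of each color, and restrict the result to the cube of radius $\rho$ about each center of that color. This recovers every column of $M'$ with error at most $\sqrt n\,\eta'$, and hence $M$ with error at most $(n+1)\eta'$.

We use this for the two coarse matrices, which we then symmetrize, and for $W_k$. We take $\eta'$ polynomially small in $\varepsilon\eta/(n\kappa)$, so that $\rho=\widetilde O(\ell_k)$.

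A cube of side $O(\rho)$ contains $\widetilde O(\varepsilon^{-d})$ coarse indices. It also contains only $\widetilde O(\varepsilon^{-d})$ centers of $W_k$, because the columns of $G^c$ are linearly independent and have range $C\ell_k$. So greedy coloring uses $\widetilde O(\varepsilon^{-d})$ colors, and the same bound holds for the number of entries per row in the computed block.

Finally, there are $\widetilde O(1/\varepsilon)$ values of $k$. Summing over them gives the stated bounds. ∎

**Corollary 5.3.**

(a) In Theorem 5.1, $(1-\varepsilon)D_{mm}\le\lambda_m\le(1+\varepsilon)D_{mm}$ for every $m$.

(b) Let $Q_m$ consist of the first $m<n$ columns of $Q$. Let $\Theta_m=A^{-1}Q_m(Q_m^TA^{-1}Q_m)^{-1}Q_m^TA^{-1}$ be the rank-$m$ compressed operator of [12] for this coarse space. Then
$$\mathrm{tr}(Q_m^TAQ_m)\le\frac{1+\varepsilon}{1-\varepsilon}\sum_{l\le m}\lambda_l,\qquad\|A^{-1}-\Theta_m\|\le\frac{1+\varepsilon}{1-\varepsilon}\,\frac1{\lambda_{m+1}} .$$

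(c) Let $M$ be any real symmetric contraction of order $n$ and range one in $\mathbb R^d$, $1\le d\le3$, with $O(1)$ indices per unit cube. In $\widetilde O(n\varepsilon^{-2d-1})$ operations one can compute a diagonal $D'$ and a sparse $\eta$-approximation of an orthogonal $Q$ with $\|M-QD'Q^T\|\le\varepsilon$.

*Proof.* Part (a) is the min–max principle, and the trace bound follows from it and (i). If $U$ consists of the remaining columns of $Q$, then $A^{-1}-\Theta_m=U(U^TAU)^{-1}U^T$. This gives the second bound in (b).

For (c), apply Theorem 5.2 to $(M+2I)/3$ with accuracy $\varepsilon/6$. Here $\kappa=3$, we may take $\Phi_r=I$, and Richardson iteration provides the solves. ∎

The quantities $\sum_{l\le m}\lambda_l$ and $1/\lambda_{m+1}$ are the optimal values at rank $m$. So one nested family of localized orthonormal modes is nearly optimal at every rank, with no oversampling.

## 6. Almost Commuting Matrices And The Role Of The Dimension

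Theorem 5.1 places no bound on the number of indices at a position. This gives the following consequence.

**Theorem 6.1.** Let $A_1,\dots,A_4$ be real symmetric contractions of any order, with $\|[A_l,A_{l'}]\|\le\delta$ for all $l,l'$. Then there are commuting real symmetric matrices $B_1,\dots,B_4$ with $\|A_l-B_l\|\le C\delta^{1/125}$.

*Proof.* We may assume that $\delta$ is small and positive. Suppose that $A_1,\dots,A_d$, with $d\le3$, are within $\alpha$ of commuting real symmetric matrices $x_1,\dots,x_d$. Work in a joint eigenbasis, and use the joint eigenvalues as positions. Then $\|[A_{d+1},x_l]\|\le\delta':=\delta+2\alpha$.

By Lemma 2.1, the contraction $M=(A_{d+1})_{[\rho]}$ is within $C\delta'/\rho$ of $A_{d+1}$. Rescale the positions by $\rho$ and apply Theorem 5.1 to $(M+2I)/3$. By (i), $M$ is within $C\varepsilon$ of a matrix diagonalized by $Q$, and only $O(1/\varepsilon)$ blocks $W_k$ are nonempty.

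Let $y_l$ be the diagonal matrix of the $l$-th coordinates of the centers. Telescoping the approximants in (ii) and using Lemma 2.1(a) gives
$$\|x_lW_k-W_ky_l\|\le C\sum_{p\ge1}2^{-p}p^4\rho/\varepsilon\le C'\rho/\varepsilon .$$
Summing squares over the blocks gives $\|x_l-Qy_lQ^T\|\le C\rho\varepsilon^{-3/2}$.

Choose $\rho=(\delta')^{1/2}$ and $\varepsilon=(\delta')^{1/5}$. Then $A_1,\dots,A_{d+1}$ are within $C(\delta')^{1/5}$ of matrices diagonalized by $Q$. Start from $d=1$ and $\alpha=0$, and apply this step three times. ∎

**Proposition 6.2.** The assertion (i)–(ii) of Theorem 5.1 is false in dimension $d=4$, for every value of the constant $C$. Its analogue for complex Hermitian $A$ and unitary $Q$ is false in dimension $d=2$.

*Proof.* Otherwise the proof of Theorem 6.1 would apply to five real symmetric matrices, or to three Hermitian matrices. Choi [7] gives Hermitian triples of contractions whose commutators tend to zero and which stay a fixed distance from commuting triples. This settles the complex case.

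For the real case we use the standard fuzzy four-sphere, whose obstruction is of the kind studied in [3]. Let $\gamma_1,\dots,\gamma_5$ be anticommuting Hermitian involutions on $\mathbb C^4$. They commute with an antiunitary $\Theta$ satisfying $\Theta^2=-I$. On $\mathrm{Sym}^N\mathbb C^4$, let $X_l$ be the average of the actions of $\gamma_l$ on the $N$ factors. Then $\|[X_l,X_{l'}]\|\le2/N$. For even $N$, the map $\Theta^{\otimes N}$ is a conjugation, so the $X_l$ are real symmetric in a suitable basis.

Put $L=\sum_lX_l\otimes\gamma_l$ and $d_N=\binom{N+3}3$. The Fierz identity reads
$$\sum_l\gamma_l\otimes\gamma_l=2\,\mathrm{Swap}-I+8E,$$
where $E$ projects onto the $\mathrm{Spin}(5)$-invariant vector. On $\mathrm{Sym}^N\mathbb C^4\otimes\mathbb C^4$, the sum of the $N$ swaps equals $N$ on $\mathrm{Sym}^{N+1}\mathbb C^4$ and $-1$ on its complement. The sum of the $N$ copies of $E$ is supported on an irreducible copy of $\mathrm{Sym}^{N-1}\mathbb C^4$ in that complement. Its trace is $Nd_N/4$, so it equals $(N+3)/4$ there.

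Hence $L$ has the eigenvalues $1$ and $1+4/N$, with multiplicities $d_{N+1}$ and $d_{N-1}$, and all its other eigenvalues equal $-1-2/N$. Its signature is
$$2(d_{N+1}+d_{N-1}-2d_N)=2(N+2)\ne0 .$$
For commuting Hermitian $B_l$, the spectrum of $\sum_lB_l\otimes\gamma_l$ is symmetric about zero. By Weyl's inequality, this matrix is at distance at least one from $L$. Thus $\max_l\|X_l-B_l\|\ge1/5$. ∎

## 7. Conclusion And Future Works

For real finite-range SPD matrices in dimension at most three, orthogonality, localization and relative spectral accuracy can be achieved together. When the unknowns have bounded density and multiresolution coarse spaces and a nearly linear solver are available, the complete approximate eigendecomposition costs nearly linear time for each fixed accuracy. Neither the restriction to real matrices nor the bound on the dimension can be dropped.

Several questions remain. A practical method needs explicit polynomials and tolerances in Theorem 3.5. We have not optimized the powers of $\varepsilon$ in Theorem 5.2 or the exponent in Theorem 6.1. Finally, Proposition 6.2 rules out only a uniform localization length for each spectral segment. It leaves open whether operators in higher dimension have a nearly linear orthogonal eigentransform in which a small fraction of the modes are extended.
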